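# A Short Proof of the $L_p$-Loss Bounds for Wavelet Estimators of Density Derivatives under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Doosti, Niroumand and Afshari bounded the $L_{p'}$-loss of the linear wavelet estimator of a derivative of a bounded, compactly supported density from strongly mixing observations. Here the derivative lies in a ball of the Besov space $B^s_{p,q}$, with $s\ge 1/p$ and $\max(2,p)\le p'<\infty$. We give a self-contained proof based on the covariance inequality for bounded variables and one induction. The proof needs only $\alpha(l)=O(l^{-\lambda})$ for some $\lambda>p'-1$, which is weaker than the original mixing conditions. It does not need the original assumption on the variances of block sums.

**Keywords:** Strong mixing; Linear wavelet estimator; Derivative of a density; Besov space; Moment inequality

## 1. Introduction

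Wavelet projection is a standard method for estimating a density. Kerkyacharian and Picard [7] studied its risk over Besov classes for independent samples, and Prakasa Rao [11] adapted it to derivatives. Leblanc [8] obtained $L_{p'}$-bounds for the density of a strongly mixing process. Doosti *et al.* [3, Theorems 3.1 and 3.2] extended these bounds to derivatives, under geometric and polynomial mixing respectively. See also Hosseinioun *et al.* [5] for the mean integrated error.

The argument of [3] quotes a Rosenthal-type inequality from [8] and applies it to each empirical coefficient separately. This brings in a block length, which has to be balanced against the resolution level, and a hypothesis on the variances of block sums, which has to be checked by further arguments. Some related results need no such hypothesis. Viennet [14] obtained the independent rate under $\beta$-mixing with $\sum l^{p'-2}\beta(l)<\infty$, by coupling. Dedecker and Merlevède [1] extended this to weaker coefficients of $\beta$-type, for kernel and piecewise polynomial estimators. Rio [12, Chapter 1] treated the quadratic loss under strong mixing.

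We prove the two theorems of [3] by estimating all the coefficients together. One observation affects only a bounded number of them, so a sum of covariances over all coefficients obeys the same bound as a single covariance. Given this fact, it is enough to cut the sample in the middle and use induction. No Rosenthal, martingale or exponential inequality is quoted, even for independent variables. There is no coupling and no block length to balance, and the two mixing regimes are treated at once. The variance hypothesis of [3] is never used.

Both devices have predecessors. The use of random signs to sum covariances is taken from Rio [12]. Moment bounds obtained by halving a sum across a gap go back to Doob [2] and Ibragimov [6]; Shao and Yu [13] and Merlevède and Peligrad [9] prove Rosenthal-type inequalities by related inductions. Our contribution is to run the induction on the whole coefficient vector, with the random signs controlling both the variances and the cross terms.

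Section 2 fixes the setting. Section 3 contains the theorems and their complete proof. Section 4, which the proof does not use, examines the assumptions.

## 2. Preliminaries

Let $\{X_i, i\ge1\}$ be random variables with a common bounded, compactly supported density $f$. Stationarity is not assumed. Write $\mathbf N_k^m=\sigma(X_i: k\le i\le m)$ and

$$\alpha(l)=\sup_m\ \sup_{A\in \mathbf N_1^m,\ B\in\mathbf N_{m+l}^\infty}|P(AB)-P(A)P(B)|.$$

If $U$ is $\mathbf N_1^m$-measurable, $V$ is $\mathbf N_{m+l}^\infty$-measurable, $|U|\le u$ and $|V|\le v$, then

$$|\operatorname{cov}(U,V)|\le 4uv\,\alpha(l). \tag{2.1}$$

This is Ibragimov's inequality [6]. It follows from the identity

$$\operatorname{cov}(U,V)=\int_{-u}^u\int_{-v}^v\operatorname{cov}(1_{U>x},1_{V>y})\,dy\,dx.$$

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis, both compactly supported and of class $C^{r+1}$. For $h=\phi$ or $\psi$, put $h_{j,k}(x)=2^{j/2}h(2^jx-k)$. At any point only a bounded number of the $h_{j,k}$, $k\in\mathbf Z$, are nonzero. Hence $|\sum_kc_kh_{j,k}|^\nu\le C\sum_k|c_k|^\nu|h_{j,k}|^\nu$ for $1\le\nu<\infty$, and integration gives

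$$\Big\|\sum_kc_kh_{j,k}\Big\|_\nu\le C\,2^{j(1/2-1/\nu)}\|c\|_{l_\nu}. \tag{2.2}$$

Fix an integer $0\le d\le r+1$ and suppose that $f^{(d)}\in L_2(\mathbf R)$. For each integer $j\ge0$,

$$f^{(d)}=P_jf^{(d)}+\sum_{i\ge j}\sum_k\delta_{i,k}\psi_{i,k},\qquad P_jf^{(d)}=\sum_{k\in K_j}a_{j,k}\phi_{j,k}.$$

Here $a_{j,k}=\int f^{(d)}\phi_{j,k}$, $\delta_{i,k}=\int f^{(d)}\psi_{i,k}$, and $K_j$ is the finite set of $k$ for which the supports of $f$ and $\phi_{j,k}$ meet.

Let $F_{s,p,q}$ be the ball of radius $M$ in $B^s_{p,q}$, normed by wavelet coefficients as in [3, (2.1)]; see also [10]. The only consequence of $f^{(d)}\in F_{s,p,q}$ that we use is

$$\|\delta_{i,\cdot}\|_{l_p}\le M\,2^{-i(s+1/2-1/p)},\qquad i\ge0. \tag{2.3}$$

The estimator at level $j$ is

$$\hat f^{(d)}_j=\sum_{k\in K_j}\hat a_{j,k}\phi_{j,k},\qquad \hat a_{j,k}=\frac{(-1)^d}{n}\sum_{i=1}^n(\phi_{j,k})^{(d)}(X_i).$$

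Integration by parts gives $\mathbf E\hat a_{j,k}=a_{j,k}$. Throughout,

$$p,q\ge1,\qquad \max(2,p)\le p'<\infty,\qquad s'=s+1/p'-1/p.$$

Constants $C$ may depend on the wavelets, on $\|f\|_\infty$ and on the fixed parameters in the hypotheses. They never depend on $n$ or $j$.

## 3. Main Results

We begin with a moment bound for the vector of empirical coefficients. Write $\nu=p'$, $N=2^j$ and $\kappa=N^{1/\nu-1/2}$. With $H=\sup_x\sum_k|\phi^{(d)}(x-k)|<\infty$, set

$$\xi_{i,k}=\frac{\phi^{(d)}(NX_i-k)-\mathbf E\phi^{(d)}(NX_i-k)}{2H},\qquad k\in K_j.$$

These variables are centered. By the definition of $H$ and the boundedness of $f$,

$$\sum_k|\xi_{i,k}|\le1,\qquad \mathbf E\xi_{i,k}^2\le C/N. \tag{3.1}$$

For a nonempty interval $I\subset\{1,\dots,n\}$, let $S_I$ be the vector with coordinates $S_{I,k}=\sum_{i\in I}\xi_{i,k}$. On random vectors we use the norm $\|U\|_*=(\sum_k\mathbf E|U_k|^\nu)^{1/\nu}$. The mixing condition will be

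$$\alpha(l)\le c\,l^{-\lambda}\quad(1\le l\le n),\qquad\text{with }\lambda>\nu-1. \tag{3.2}$$

**Lemma 3.1.** *Let $(U_k)$ be $\mathbf N_1^m$-measurable and $(V_k)$ be $\mathbf N_{m+l}^\infty$-measurable finite families, with $\sum_k|U_k|\le u$ and $\sum_k|V_k|\le v$. Then*

$$\sum_k|\operatorname{cov}(U_k,V_k)|\le4uv\,\alpha(l).$$

**Proof.** After changing the signs of some $U_k$, we may assume that every $\operatorname{cov}(U_k,V_k)$ is nonnegative. For any signs $\varepsilon_k=\pm1$, (2.1) gives

$$\operatorname{cov}\Big(\sum_k\varepsilon_kU_k,\sum_k\varepsilon_kV_k\Big)\le4uv\,\alpha(l).$$

Averaging over all choices of signs removes the off-diagonal terms. ∎

**Lemma 3.2.** *Under (3.2), for every interval $I\subset\{1,\dots,n\}$,*

$$\Big(\sum_k(\mathbf ES_{I,k}^2)^{\nu/2}\Big)^{1/\nu}\le C\kappa\sqrt{|I|}.$$

**Proof.** Put $c_k(i,t)=|\mathbf E\xi_{i,k}\xi_{t,k}|$. By (3.1) and the Cauchy–Schwarz inequality, $\max_kc_k(i,t)\le C/N$. By Lemma 3.1, or by (3.1) if $i=t$, we have $\sum_kc_k(i,t)\le C(1+|i-t|)^{-\lambda}$. Therefore

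$$\|c(i,t)\|_{l_{\nu/2}}\le\|c(i,t)\|_{l_\infty}^{1-2/\nu}\|c(i,t)\|_{l_1}^{2/\nu}\le C\kappa^2(1+|i-t|)^{-2\lambda/\nu}.$$

Now $\mathbf ES_{I,k}^2\le\sum_{i,t\in I}c_k(i,t)$, and $2\lambda/\nu>1$ because $\lambda>\nu-1\ge\nu/2$. By the triangle inequality, the $l_{\nu/2}$-norm of $(\mathbf ES_{I,k}^2)_k$ is at most $C\kappa^2|I|$. ∎

**Lemma 3.3.** *Assume (3.2), and let $\nu>2$ and $1/\nu<\gamma\le1/2$. Put $\omega(x)=x^\gamma+\kappa\sqrt x$. There is a constant $L$, independent of $n$ and $j$, such that for every interval $I\subset\{1,\dots,n\}$,*

$$\|S_I\|_*\le L\,\omega(|I|).$$

**Proof.** The function $\omega$ is increasing, and $\omega(tx)\le t^\gamma\omega(x)$ for $0\le t\le1$. Since $\gamma>1/\nu$, we can fix $0<\eta\le1/3$ with

$$2^{1/\nu-\gamma}+\eta^\gamma<1. \tag{3.3}$$

We use induction on $m=|I|$. The constant $L\ge1/\eta$ is chosen at the end, and the constants $C$ below depend on neither $L$ nor $I$. If $m<1/\eta$, then (3.1) gives $\|S_I\|_*\le m\le L\omega(m)$.

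Let $m\ge1/\eta$ and write $w=\omega(m)$. Remove from the middle of $I$ an interval $J$ of $\lfloor\eta m\rfloor\ge1$ points, leaving two nonempty intervals of at most $m/2$ points each. Let $U$ and $V$ be the sums over these two intervals, so that $S_I=U+S_J+V$. By the induction hypothesis,

$$\|U\|_*,\ \|V\|_*\le2^{-\gamma}Lw,\qquad\|S_J\|_*\le\eta^\gamma Lw.$$

By (3.1), $\sum_k|U_k|^{\nu-1}\le m^{\nu-1}$ and $\sum_k|V_k|\le m$. Apply Lemma 3.1 to these two families, with $l=|J|+1>\eta m$, and then Hölder's inequality:

$$\begin{aligned}\sum_k\mathbf E\big(|U_k|^{\nu-1}|V_k|\big)&\le\sum_k\mathbf E|U_k|^{\nu-1}\,\mathbf E|V_k|+Cm^{\nu-\lambda}\\&\le\|U\|_*^{\nu-1}\Big(\sum_k(\mathbf EV_k^2)^{\nu/2}\Big)^{1/\nu}+Cm^{\nu-\lambda}\\&\le CL^{\nu-1}w^\nu.\end{aligned}$$

The last step uses Lemma 3.2 and $m^{\nu-\lambda}\le m\le w^\nu$. The same bound holds with $U$ and $V$ exchanged.

For $0\le y\le x$, the mean value theorem gives $(x+y)^\nu\le x^\nu+\nu(2x)^{\nu-1}y$. Hence, for all real $x$ and $y$,

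$$|x+y|^\nu\le|x|^\nu+|y|^\nu+C\big(|x|^{\nu-1}|y|+|x||y|^{\nu-1}\big).$$

It follows that $\|U+V\|_*^\nu\le(2^{1-\gamma\nu}+C/L)(Lw)^\nu$, and so

$$\|S_I\|_*\le\big\{(2^{1-\gamma\nu}+C/L)^{1/\nu}+\eta^\gamma\big\}Lw.$$

By (3.3), the factor in braces is at most $1$ when $L$ is a large enough constant. This closes the induction. ∎

We now state the theorems, numbered as in [3]. In both, $g$ is any function with $g\ge G$ for a constant $G>0$. The level $j_0$ is a nonnegative integer, and the prescribed value of $2^{j_0}$ is understood up to a factor of $2$.

**Theorem 3.1.** *Let $f^{(d)}\in F_{s,p,q}$ with $s\ge1/p$, and let $\max(2,p)\le p'<\infty$. Assume that $\alpha(l)\le c\rho^{-l}$ for all $l$, with $\rho>1$. If $2^{j_0}=[n/g(\ln n)]^{1/(1+2s')}$, then*

$$\mathbf E\big\|\hat f^{(d)}_{j_0}-f^{(d)}\big\|_{p'}^2\le C\Big[\frac n{g(\ln n)}\Big]^{-\frac{2(s'-d)}{1+2s'}}.$$

**Theorem 3.2.** *Let $f^{(d)}\in F_{s,p,q}$ with $s\ge1/p$, and let $\max(2,p)\le p'<\infty$. Assume that $\alpha(l)\le c\,l^{-\lambda}$ for $2\le l\le n/2$, with $\lambda>p'-1$. If $\mu>0$ and $2^{j_0}=[n/g(n^\mu)]^{1/(1+2s')}$, then*

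$$\mathbf E\big\|\hat f^{(d)}_{j_0}-f^{(d)}\big\|_{p'}^2\le C\Big[\frac n{g(n^\mu)}\Big]^{-\frac{2(s'-d)}{1+2s'}}.$$

**Remark.** Theorem 3.2 of [3] is the case $\lambda\ge p'(1+s')/s'$ and $\mu=p'(1+s')/[\lambda(1+2s')]$; the notation of [3] is discussed in Section 4. Both theorems of [3] also assume $\sigma_l^2\le l\,g(l)$ for a range of $l$. Here $\sigma_l^2$ is the largest variance of a sum of $l$ or $l-1$ consecutive terms $\phi_{j_0,k}(X_i)$. We do not need this assumption. In particular, $g\equiv1$ is always allowed, and gives the rate $n^{-2(s'-d)/(1+2s')}$.

Both theorems follow from one risk bound.

**Lemma 3.4.** *Let $f^{(d)}\in F_{s,p,q}$ with $s'>0$, and assume (3.2). Fix $A>0$ and $0<\theta<1$. Then, whenever $1\le2^j\le An^\theta$,*

$$\mathbf E\big\|\hat f^{(d)}_j-f^{(d)}\big\|_{p'}^2\le C\Big(2^{-2js'}+\frac{2^{j(1+2d)}}n\Big).$$

**Proof.** The left side is at most $2(T_1+T_2)$, where

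$$T_1=\|f^{(d)}-P_jf^{(d)}\|_\nu^2,\qquad T_2=\mathbf E\|\hat f_j^{(d)}-P_jf^{(d)}\|_\nu^2.$$

Since $\|\cdot\|_{l_\nu}\le\|\cdot\|_{l_p}$, (2.2) and (2.3) give

$$\sqrt{T_1}\le C\sum_{i\ge j}2^{i(1/2-1/\nu)}\|\delta_{i,\cdot}\|_{l_p}\le C\sum_{i\ge j}2^{-is'}\le CN^{-s'}.$$

To bound $T_2$, put $S=S_{\{1,\dots,n\}}$. We claim that $\|S\|_*\le C\kappa\sqrt n$. For $\nu=2$ this is Lemma 3.2. For $\nu>2$ it follows from Lemma 3.3 with $\gamma=1/2-\theta(1/2-1/\nu)$, because $N\le An^\theta$ gives

$$n^\gamma=(n^\theta)^{1/\nu-1/2}\sqrt n\le C\kappa\sqrt n.$$

Finally, $\hat a_{j,k}-a_{j,k}=(-1)^d\,2HN^{d+1/2}S_k/n$. By (2.2) and Jensen's inequality,

$$T_2\le C\kappa^{-2}\,\frac{N^{1+2d}}{n^2}\,\|S\|_*^2\le C\,\frac{N^{1+2d}}n.\qquad∎$$

**Proof of Theorems 3.1 and 3.2.** Geometric mixing implies (3.2) with $\lambda=p'$. In the polynomial case, use $\alpha(l)\le\alpha(\lfloor l/2\rfloor)$ for $4\le l\le n$ and $\alpha(l)\le1$ for $l\le3$. This gives (3.2) with a larger $c$.

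Let $N=2^{j_0}\ge1$. Since $g\ge G$, we have $N^{1+2s'}\le Cn$, and $s'\ge1/p'>0$. Lemma 3.4 therefore applies with $\theta=1/(1+2s')$, and bounds the risk by

$$C\big(N^{-2s'}+N^{1+2d}/n\big)\le CN^{-2(s'-d)}.$$

Substituting the prescribed value of $N$ proves both theorems. ∎

## 4. Discussion of the Theorems' Assumptions

The following example shows that the mixing exponent must grow with $p'$, even when $\sigma_l^2=O(l)$. It is a simple nonstationary variant of the familiar processes that stay at one value for a long time; compare [4]. In this section $d=0$, and we write $\hat f_j$ for the estimator.

**Theorem 4.1.** *Let $\lambda>1$ and $2\le p'<\infty$, and let $f$ be a bounded, compactly supported density. There is a process with marginal density $f$, with $\alpha(l)\le3l^{-\lambda}$ and $\sigma_l^2\le Cl$, such that for some $c_0>0$ and all large $n$ and $j$,*

$$\mathbf E\|\hat f_j-f\|_{p'}^2\ge c_0\,2^{2j(1-1/p')}\,n^{-2\lambda/(1+\lambda)}. \tag{4.1}$$

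**Proof.** Divide the positive integers into consecutive blocks of lengths $m_b=\lceil b^{1/\lambda}\rceil$, $b\ge1$, and generate the blocks independently. With probability $m_b^{-\lambda}$, block $b$ is *frozen*: all its entries equal one draw from $f$. Otherwise its entries are independent draws from $f$.

A past and a future at distance $l$ share at most one block, and such a block has $m_b>l$. Given that it is not frozen, they are independent. This conditioning changes every probability by at most $l^{-\lambda}$, so $\alpha(l)\le3l^{-\lambda}$.

For $i\ne t$ in block $b$, the covariance of $\phi_{j,k}(X_i)$ and $\phi_{j,k}(X_t)$ equals

$$m_b^{-\lambda}\operatorname{var}\phi_{j,k}(X_1)\le|i-t|^{-\lambda}\|f\|_\infty.$$

It vanishes for indices in different blocks. Hence $\sigma_l^2\le Cl$.

The number $b_n$ of blocks contained in $\{1,\dots,n\}$ is of order $n^{\lambda/(1+\lambda)}$. Each block with $b_n/2<b\le b_n$ has length of order $n^{1/(1+\lambda)}$ and is frozen with probability at least $2^{-\lambda}/b_n$. So, with probability bounded away from zero, one of them is frozen.

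On this event let $b$ be the first such block. Condition on the set of frozen blocks and on all observations outside block $b$. Then

$$\hat f_j-f=W+\frac{m_b}nY,\qquad Y=\sum_k\phi_{j,k}(Z)\phi_{j,k},$$

where $W$ is fixed and $Z$ has density $f$. Taking expectations over $Z$, the triangle and Jensen inequalities give

$$2\,\mathbf E\Big\|W+\frac{m_b}nY\Big\|_{p'}\ge\frac{m_b}n\,\mathbf E\|Y-\mathbf EY\|_{p'}.$$

The standard identity $(\int\phi)\sum_k\phi(x-k)=1$ (see [10]) shows that $\int Y=1$. Also, $Y$ is supported in an interval of length $C2^{-j}$. Hölder's inequality thus gives $\|Y\|_{p'}\ge C^{-1}2^{j(1-1/p')}$.

On the other hand, $\mathbf EY=P_jf$ has $O(2^j)$ coefficients of size $O(2^{-j/2})$, so $\|\mathbf EY\|_{p'}\le C$ by (2.2). Removing the conditioning, we get

$$\mathbf E\|\hat f_j-f\|_{p'}\ge C^{-1}2^{j(1-1/p')}n^{-\lambda/(1+\lambda)}$$

for large $n$ and $j$. Jensen's inequality now gives (4.1). ∎

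**Comment on the mixing exponent.** Suppose $1<\lambda<p'-1$, and let $2^j$ be of order $n^\theta$. The ratio of the right side of (4.1) to $2^j/n$ is of order

$$n^{\theta(1-2/p')-(1-2/(1+\lambda))},$$

which tends to infinity when $\theta$ is close to $1$. Take $f$ smooth, $s=1$ and $p=p'$, so that $2^{-2js'}=O(2^j/n)$ for such $\theta$. We conclude that, for $p'>2$, the threshold $p'-1$ in Lemma 3.4 cannot be lowered.

**Comment on the notation of [3].** The statements in [3] omit some primes, as the condition "$p\ge\max(2,p)$" shows, and the geometric bound appears with exponent $-1$ in place of $-l$. We have restored the primes in accordance with the proof given there. When $p'=p$ they make no difference. When $p'>p$, the following observations settle the reading.

1. It does not matter whether $s$ or $s'$ appears in $\mu$ or in the condition $\lambda\ge p'(1+s')/s'$. Theorem 3.2 covers both choices.

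2. The factor $p'$ in that condition cannot be read as the Besov index $p$. Take $p=s=1$, $p'=6$, $g$ constant and $\lambda=p(1+s)/s=2$. Then $s'=1/6$ and $2^{j_0}$ is of order $n^{3/4}$. The asserted bound would be $O(n^{-1/4})$, whereas (4.1) gives a lower bound of order $n^{-1/12}$, even for smooth $f$.

3. The level must in general use $s'$, as it does in the proof in [3]. Keep the parameters of item 2, and let $f_0$ be a smooth, compactly supported density that is constant and positive near $0$. For small $\varepsilon$ and large $j$, the functions $f=f_0+\varepsilon2^{-j/2}\psi_{j,0}$ are uniformly bounded densities in a fixed ball $F_{1,1,q}$. Since $\int\hat f_j\psi_{j,0}=0$, Hölder's inequality gives $\|\hat f_j-f\|_6\ge C^{-1}2^{-j/6}$. If $2^j$ were of order $n^{1/(1+2s)}$, the largest risk over these densities would be at least of order $n^{-1/9}$, again larger than $n^{-1/4}$.

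Finally, [3] uses the symbol $f^{(d)}_{n,d}$ both for the derivative and for its projection. If the target is taken to be the projection, the risk is the term $T_2$ in the proof of Lemma 3.4, and the same bounds hold.
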